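# A Rate-Independent Feedback Coding Scheme with Optimal Convex Error Exponents for the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and El Gamal bounded the error exponent of a feedback scheme derived from posterior matching, and asked whether it can be modified to meet the sphere packing bound at high rates. Posterior matching is *progressive*: its encoder depends on neither the rate nor the block length, so one transmission has an error exponent for every prefix of the message. This paper studies how far their bound can be raised by codes with this property. For the binary symmetric channel, we characterize all bounds $E(R)\ge\sup_\rho\{g(\rho)-\rho R\}$, with $g$ concave and eventually constant, that a single progressive code can satisfy. Among capacity-achieving codes there is a greatest such bound. It equals the sphere packing exponent down to a rate below the critical rate, and it ends at an explicit constant strictly smaller than Berlekamp's zero-rate exponent. No capacity-achieving fixed-length feedback code for this channel protects even its first bit with a larger exponent. For every discrete memoryless channel whose sphere packing exponent is finite at some rate below capacity, one progressive code meets the sphere packing bound at all sufficiently high rates simultaneously. The codes are deterministic and use $n^{2+o(1)}$ operations on real numbers.

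## I. Introduction

With noiseless feedback, the capacity $C$ of a discrete memoryless channel (DMC) can be approached by simple recursive codes, such as Horstein's [1]. For codes designed for one rate and one block length, the error exponent is now well understood. Zigangirov [2], D'yachkov [3], Burnashev [4] and Nakiboğlu [5] analyzed schemes that use feedback to improve the exponent at low rates. Berlekamp [6] found the zero-rate exponent of the binary symmetric channel (BSC); see also [7]. Nakiboğlu [8] completed Augustin's proof of the sphere packing bound with feedback. Wu and Wagner [9] gave practical codes for the BSC with optimal exponents at certain rates. Recently, Zong [10] characterized the fixed-length feedback reliability function of every DMC.

The posterior matching scheme of Shayevitz and Feder [11] has a property that these optimality results do not address. It sends a real number by a rule that involves neither the rate nor the block length. The receiver may stop at any time and keep as many binary digits as it wants. We call such a code *progressive*. Li and El Gamal [12] combined posterior matching with random cyclic shifts and a greedy rule for a discrete message, and proved that

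$$E(R)\ge\sup_{\rho>0}\{-\rho R-\ln\max(\phi(\rho),\Psi)\}.\tag{1}$$

Here $\phi$ is the moment generating function of the negative information density, and $\Psi<1$ is a constant. They asked whether a modification could meet the sphere packing bound above some rate. A code tuned to the rate can reach that exponent even without feedback. We ask what can replace $\phi$ and $\Psi$ when one code must serve all rates.

The closest results concern unequal error protection. Borade, Nakiboğlu and Zheng [13] showed that in a capacity-achieving code without feedback, on a channel with positive transition probabilities, no bit has a positive exponent. With feedback and variable length, one bit can attain the red-alert exponent, and several levels of protection can coexist. Merhav [14] bounded the moments of the error in sending a real number without feedback, optimizing the code for each moment separately.

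In this paper we give a progressive scheme and matching converses, with the following results.

(i) For the BSC, we determine all bounds $\sup_\rho\{g(\rho)-\rho R\}$, with $g$ concave and eventually constant, that a progressive code can satisfy (Theorem 1).

(ii) For capacity-achieving codes on the BSC, the best such bound replaces $-\ln\phi$ by Gallager's function and $-\ln\Psi$ by an explicit constant $F^*$ (Theorem 2). This constant is strictly below Berlekamp's exponent, and it cannot be improved even if the encoder knows the block length.

(iii) For any DMC, we determine the achievable bounds of this form whose zero-rate value is at most an explicit constant (Theorem 3). If the sphere packing exponent is finite at some rate below capacity, one code attains it at all high rates (Corollary 2).

The last result gives the exponent sought in [12] with no tuning to the rate, although our scheme is slower than theirs.

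Section II describes the scheme. Section III states the results and proves them from five lemmas. Section IV bounds the complexity. The lemmas and corollaries are proved in the appendices.

**Remark 1**: Rates are in nats. The channel is $W(y|x)$, with finite alphabets $\mathcal X,\mathcal Y$ and $C>0$. For a probability mass function (pmf) $P$ on $\mathcal X$, write

$$G_{s,P}(y)=\sum_xP(x)W(y|x)^s,\qquad E_0(\rho,P)=-\ln\sum_yG_{1/(1+\rho),P}(y)^{1+\rho}.$$

Let $E_0(\rho)=\max_PE_0(\rho,P)$ and $E_{\rm sp}(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$. The BSC has crossover probability $p\in(0,1/2)$, and $q=1-p$.

## II. Progressive Feedback Coding Scheme

The message is $\Theta\sim\mathrm U[0,1)$. A *progressive code* consists of measurable encoding functions $x_i(\theta,y^{i-1})$, $i\ge1$, and estimates $\hat\theta_n(y^n)\in[0,1)$, $n\ge1$. Let $P_e^{(n)}(R)$ be the probability that $\Theta$ and $\hat\Theta_n$ differ in their first $\lceil nR/\ln2\rceil$ binary digits, and put

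$$E(R)=\liminf_{n\to\infty}-n^{-1}\ln P_e^{(n)}(R).$$

The code *achieves capacity* if $P_e^{(n)}(R)\to0$ for every $R<C$. Our converses allow common randomness independent of $\Theta$. Our scheme does not use it.

An example is posterior matching with random cyclic shifts. Quantizing $\Theta$ turns it into the variant of [12] in which the transmitted point is uniform on the message interval. The rate enters the encoder of [12] through the maximal information gain rule, which replaces this uniform choice. Their final scheme is therefore not itself progressive, and we use (1) as a benchmark.

**Definition 1.** A *profile* is a continuous, concave, nondecreasing function $g$ on $[0,\infty)$ such that $g(0)=0$ and $g(\rho)=F>0$ for all $\rho\ge\bar\rho$, for some finite $\bar\rho$. We call $F$ its *plateau*. A code *achieves* $g$ if

$$E(R)\ge\sup_{\rho\ge0}\{g(\rho)-\rho R\}\quad\text{for all }R>0.\tag{2}$$

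A profile is *achievable* if some progressive code achieves it.

The bound (1) has this form, with $g$ the running maximum of $-\ln\max(\phi,\Psi)$.

Our scheme maintains a partition of $[0,1)$ into half-open intervals, called *cells*. Each cell has a *score*, and a low score marks a plausible cell. Two phases alternate. A *contest* finds a cell that leads all others by a margin. A *refinement* then subdivides that cell for as long as it keeps its lead, up to a time limit. Both terminals compute the cells and scores from the channel outputs.

We now give the formal description. The parameters are a profile $g$, a number $a\in(0,1/2]$, a pmf $P_0$ on $\mathcal X$, and a constant $B\ge F/a$.

Time is divided into slots. For a slot of length $\ell$, fix an *idle word* $z^\ell$ in which each $x$ occurs at least $\lfloor\ell P_0(x)\rfloor$ times. Let $\hat Q(y^\ell)=\max_V\prod_iV(y_i|z_i)$, where $V$ ranges over all channels. Normalization shows that every $f\ge0$ satisfies

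$$\prod_if(y_i,z_i)\le\hat Q(y^\ell)\prod_i\sum_yf(y,z_i).\tag{3}$$

Also $|\mathcal Y|^{-\ell}\le\hat Q\le1$. Each conditional type contributes at most one to $\sum_{y^\ell}\hat Q(y^\ell)$, so this sum is at most $(\ell+1)^d$, where $d=|\mathcal X||\mathcal Y|$.

In each slot, every cell makes one of two moves. The encoder sends the symbols assigned to $\Theta$.

*Hold.* All points of the cell send one word, which is either constant or equal to $z^\ell$. The cell is its own only child.

*Split with pmf $P$.* Before each symbol, group the points of the cell by the likelihood they have accumulated in the slot. Cut each group, from left to right, into parts with lengths proportional to $P(x)$, and let part $x$ send $x$. At the end of the slot the cuts have divided the cell into intervals. If such an interval has length in $(2^{-j-1},2^{-j}]$ and a multiple of $2^{-j}$ in its interior, cut it there too. The resulting intervals are the children.

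There are at most $(\ell+1)^d$ groups at each step, and hence at most $2+2\ell|\mathcal X|(\ell+1)^d$ children. The last cut ensures that every child lies in a dyadic interval less than twice as long as itself.

For a child $c'$ of $c$, let $L$ be the likelihood of the slot's output under the word sent by $c'$. Its *depth gain* and *cost* are

$$r=\ln\frac{|c|}{|c'|},\qquad u=\min\Big\{r+\ln\frac{\hat Q(y^\ell)}{L},\ B\ell\Big\},\tag{4}$$

with $u=B\ell$ if $L=0$. We write $v$ for the cost of holding the idle word.

In a split, each symbol multiplies the average over $c$ of the $s$th power of the likelihood by $G_{s,P}(y_i)$. Every child therefore satisfies

$$e^{-r}L^s\le\prod_iG_{s,P}(y_i)\quad\text{for all }s>0.\tag{5}$$

By (3), and (5) with $s=1$, all costs are nonnegative.

The scheme needs two rules. Lemma 1 will supply them.

**Rule A.** Given a pmf $w$ on ordered pairs of distinct cells, assign a constant word to each cell so that, for every output,
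$$\sum_{c,c'}w(c,c')\,[(1-a)u(c)+au(c')]\ge F\ell.$$

**Rule B.** Given $\lambda\in[0,1]$ and $\rho\in[0,\bar\rho]$, choose $P$ so that, for every output and every child of a split with $P$,
$$\lambda(u+\rho r)+(1-\lambda)(au+(1-a)v)\ge\ell\,[\lambda g(\rho)+(1-\lambda)F]-o(\ell).$$
The $o(\ell)$ term is uniform in $\lambda$, $\rho$, the output and the child.

Initially the cells are $[0,1/2)$ and $[1/2,1)$, both with score zero. Transmission proceeds in rounds. A round that begins after $t$ channel uses has *scale* $h=\lceil(\ln(t+3))^{2/5}\rceil$.

*Contest phase.* The slots have length $h$. In each slot, the pair $(c,c')$ earns the gain $(1-a)u(c)+au(c')-Fh$. The cells hold according to Rule A, with $w(c,c')$ proportional to $\exp(-h^{-5/4}\gamma)$, where $\gamma$ is the pair's total gain so far in the phase. Each cell adds its cost to its score. The phase stops, possibly before its first slot, once one cell has a score at least $h^4$ below every other. That cell is the *winner*. If there is no winner after $h^4$ slots, the round ends.

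*Refinement phase.* The slots have length $\ell=h^3$. The winner and its descendants are the *inside* cells. The other, *outside*, cells hold the idle word and add $v$ to their scores. The inside cells split. They keep a common score, which changes in each slot by

$$\sigma=\frac{F\ell-(1-a)v}{a}.\tag{6}$$

To choose its pmf, each inside cell keeps $h+2$ accounts. These start at zero in each refinement and are inherited by children. For $\rho_j=j\bar\rho/h$, $0\le j\le h$, account $j$ earns $u+\rho_jr-g(\rho_j)\ell$. A further account, labeled $\circ$, earns
$$au+(1-a)v-F\ell=a(u-\sigma).$$
The cell forms the pmf $w$ proportional to $\exp(-h^{-7/2}\gamma)$, where $\gamma$ is the account's total. It then applies Rule B with

$$\lambda=1-w(\circ),\qquad\rho=\lambda^{-1}\sum_jw(j)\rho_j.$$

The phase and the round end after $h^2$ slots, or earlier if the inside score becomes at least the smallest outside score.

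*Decoding.* At time $n$, the decoder outputs the left endpoint of a cell that had the smallest score at the end of the last completed round.

The reasons for the main ingredients are as follows.

1) Different rates may call for different input pmfs, and protecting earlier digits may call for yet another. The accounts steer each cell toward whichever requirement it is falling behind on. This is Blackwell's approachability [16], implemented with exponential weights [17]. Grouping messages by likelihood, as in [15], makes (5) hold for all $s$ at once.

2) The inside cells share one score. Ranking them by posterior probability would penalize a long cell produced by atypical noise. Yet that cell carries the digits needed at lower rates.

3) A trailing cell can recover when the output is typical for it, at no cost to itself. The weights $a$ and $1-a$ make it pay for this time in advance. Alternating transmission with verification goes back to Yamamoto and Itoh [18], and the idle word plays the part of the red-alert word in [13].

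## III. Analysis of the Probability of Error

For the BSC, define

$$\mu(a)=-\ln(p^aq^{1-a}+q^ap^{1-a}).$$

This function is strictly concave, symmetric about $1/2$, and zero at $0$ and $1$. Berlekamp's zero-rate exponent is $\mu(1/3)$. The function $E_0$ is attained by the uniform input, is concave, and increases to the red-alert exponent $\mu(1/2)$. For $0<\alpha\le1$ and $\beta\ge0$, let

$$\Gamma(\alpha,\beta)=\max_P\Big\{-\ln\sum_yG_{\alpha/(\alpha+\beta),P}(y)^{\alpha+\beta}\,W(y|0)^{1-\alpha}\Big\}.$$

Our main result is the following.

**Theorem 1.** *On the BSC, a profile $g$ with plateau $F$ is achievable if and only if $F=\mu(a)$ for some $a\in(0,1/3]$ and*

$$\lambda g(\rho)+(1-\lambda)F\le\Gamma\big(\lambda+(1-\lambda)a,\ \lambda\rho\big)\quad\text{for all }\lambda\in[0,1],\ \rho\ge0.\tag{7}$$

At $\lambda=1$, condition (7) is the sphere packing constraint $g\le E_0$. The other values of $\lambda$ tie the exponent at each rate to the exponent at rate zero.

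At capacity the answer is simpler. The function $\mu(a)-(1-a)\mu(1/2)$ is strictly increasing on $[0,1/2]$. It is negative at $0$, and positive at $1/3$ by strict concavity. Let $a^*\in(0,1/3)$ be its root, and put

$$F^*=\mu(a^*)=(1-a^*)\mu(1/2),\qquad g^*=\min(E_0,F^*).\tag{8}$$

**Theorem 2.** *On the BSC, $g^*$ is achievable. Conversely, if a code achieves capacity, then its first digit is wrong with probability at least $e^{-nF^*-o(n)}$, and every profile it achieves is at most $g^*$. The converse holds even if the encoder depends on $n$.*

Let $E_0(\rho^*)=F^*$ and $R^*=E_0'(\rho^*)$. The bound (2) for $g^*$ is $E_{\rm sp}(R)$ when $R\ge R^*$, and $F^*-\rho^*R$ when $R\le R^*$. We have
$$E_0(1)=-\ln\frac{1+e^{-\mu(1/2)}}2\le\tfrac12\mu(1/2)<F^*.$$
Hence $\rho^*>1$, and $R^*$ lies below the critical rate.

**Corollary 1.** *On the BSC, the largest plateau of an achievable profile is $\mu(1/3)>F^*$. Hence there is no greatest achievable profile.*

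For a general DMC, let $F_0=\max_{0\le\rho\le1}E_0(\rho)/(1+\rho)$, which is positive.

**Theorem 3.** *On any DMC, a profile $g$ with plateau at most $F_0$ is achievable if and only if $g\le E_0$.*

**Corollary 2.** *Suppose $E_{\rm sp}$ is finite at some rate below $C$. Then there are $R_0<C$ and a single progressive code with $E(R)\ge E_{\rm sp}(R)$ for all $R\in[R_0,C)$.*

This includes channels whose optimal input pmf changes with the rate. The corollaries are proved in Appendix A.

**Example** (Binary Symmetric Channel): For $p=0.1$, we have $C\approx0.368$, $a^*\approx0.260$ and $R^*\approx0.029$. One code thus meets the sphere packing bound at every rate above $8\%$ of capacity. At the critical rate $0.131$, its exponent is $0.092$, while (1) gives $0.051$. The zero-rate values compare as follows.

| Setting | Exponent |
|---|---|
| First bit at capacity, no feedback [13] | $0$ |
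| The bound (1), with $\Psi\approx0.8948$ [12] | $0.111$ |
| First bit at capacity, fixed length with feedback (Theorem 2) | $F^*\approx0.378$ |
| Zero-rate code with feedback [6] | $\mu(1/3)\approx0.445$ |
| First bit at capacity, variable length with feedback [13] | $\mu(1/2)\approx0.511$ |

### A. Proofs of Achievability

The argument has two parts. For every output sequence, an error forces the true message to accumulate a large cost. A large cost, in turn, is exponentially unlikely. We begin with the two rules.

**Lemma 1** (existence of the rules). *Parameters satisfying Rules A and B exist in each of the following cases:*

*(a) the channel is the BSC and $g$ satisfies the conditions of Theorem 1;*

*(b) the channel is any DMC, $g\le E_0$, and $F\le F_0$.*

This is proved in Appendix B.

For a point $\theta$, let $S(\theta)$ be the score of its cell, and let $S_*=\min_\theta S(\theta)$. Let $U(\theta)$ be the total cost of the cell and its ancestors. Let $D(\theta)$ be the logarithm of the reciprocal of the cell's length.

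**Lemma 2** (one round). *There is a bounded function $\epsilon(h)\to0$ with the following property. For every output sequence, the increments $\Delta$ over a round of scale $h$ and length $\tau$ satisfy, for all $\theta$ and $\rho\ge0$,*

$$\Delta[U(\theta)-S(\theta)]\ge-\epsilon(h)\tau,\tag{9}$$

$$\Delta[U(\theta)-a(S(\theta)-S_*)+\rho D(\theta)]\ge(g(\rho)-\epsilon(h))\tau.\tag{10}$$

*If $\theta$ and $\theta'$ begin the round in different cells, then also*

$$\Delta[(1-a)\max\{S(\theta),S(\theta')\}+aS_*]\ge(F-\epsilon(h))\tau.\tag{11}$$

This is proved in Appendix C.

We now show that the scheme achieves $g$ whenever the two rules are available. Fix $R$, $\rho$, the message $\theta$ and the outputs, and suppose that an error occurs at time $n$. Let $T$ be the end of the last completed round. A round lasts at most $2h^5$ channel uses, and the scales tend to infinity. Hence $n-T$, the length of each round, and the sum of the terms $\epsilon(h)\tau$ are all $o(n)$, uniformly in $\theta$ and the outputs.

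Let $t$ and $t'$ be the beginning and end of the round that separates $\theta$ from $\hat\theta_n$. Take $t=t'=0$ if they start in different cells, and $t=t'=T$ if they still share a cell at time $T$. We use subscripts for time and omit the argument $\theta$. The dyadic property of cells and the error at time $n$ give $D_t\le nR+\ln2$. Summing (10) up to time $t$ gives

$$U_t+\rho D_t\ge g(\rho)t-o(n).$$

Now sum (11) for the pair $\theta,\hat\theta_n$ from $t'$ to $T$. At time $T$ the bracket is at most $S_T$, because $\hat\theta_n$ has the smallest score. If $t'<T$, then at time $t'$ the bracket is at least $S_{t'}-o(n)$. Indeed, either $t'=0$, or $\theta$ belonged to the winner of the round just ended, and scores change by $O(\tau)$ in a round. Together with (9), this yields

$$U_T-U_{t'}\ge S_T-S_{t'}-o(n)\ge F(T-t')-o(n).$$

Since $U_{t'}\ge U_t$ and $F\ge g(\rho)$, an error implies

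$$U_T\ge n(g(\rho)-\rho R)-o(n).\tag{12}$$

It remains to bound the probability of (12). All points of a cell have sent the same inputs. So, given the past outputs and its current cell, $\Theta$ is uniform on that cell. The next slot produces the output $y^\ell$ and places $\Theta$ in a given child with probability $e^{-r}L$. By (4), the conditional mean of $e^u$ is at most

$$\sum_{y^\ell}\ \sum_{\text{children}}\hat Q(y^\ell)\le(\ell+1)^{d_1}$$

for a constant $d_1$. Thus the product over slots of $e^u(\ell+1)^{-d_1}$ is a nonnegative supermartingale.

The slot lengths tend to infinity, so the sum of $d_1\ln(\ell+1)$ up to time $n$ is uniformly $o(n)$. The maximal inequality and (12) give
$$P_e^{(n)}(R)\le e^{-n(g(\rho)-\rho R)+o(n)}.$$
This proves the achievability parts of Theorems 1 and 3.

For Theorem 2 and the converses we need three facts about $\Gamma$.

**Lemma 3** (one channel use). *On the BSC, put $\kappa=\alpha+\beta$ and $s=\alpha/\kappa$.*

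*(a) $\Gamma(\alpha,\beta)\ge\mu(\alpha)$.*

*(b) If $\alpha\ge1/2$, then $\Gamma(\alpha,\beta)\ge\alpha E_0(\beta/\alpha)+(1-\alpha)\mu(1/2)$.*

*(c) If $\alpha\ge1/2$, then for every $P$ and $\omega\in[0,1]$,*
$$\sum_yG_{s,P}(y)^\kappa\big[W(y|0)^\omega W(y|1)^{1-\omega}\big]^{1-\alpha}\ge e^{-\Gamma(\alpha,\beta)}.$$

This is proved in Appendix D.

When discussing (7), we write $\alpha=\lambda+(1-\lambda)a$ and $\beta=\lambda\rho$, so that $1-\alpha=(1-\lambda)(1-a)$. If $\alpha\le1/2$, then (7) holds automatically, since $\Gamma\ge\mu(\alpha)\ge\mu(a)=F$. If $\alpha>1/2$, then part (b), the concavity of $E_0$, and $\lambda\le\alpha$ give

$$\Gamma(\alpha,\beta)\ge\lambda E_0(\rho)+(1-\lambda)(1-a)\mu(1/2).\tag{13}$$

By (8), $g^*$ therefore satisfies (7) with $a=a^*$, and so it is achievable.

### B. Proofs of the Converses

We describe an arbitrary code by two kinds of likelihood integrals. One kind measures how finely $\Theta$ has been located. The other measures how well its first digits have been separated. A good profile makes both small, while Lemma 3(c) limits how fast a suitable product of them can decrease.

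Let $L_n(\theta)=\prod_{i\le n}W(y_i|x_i(\theta,y^{i-1}))$, and define the following functions of $y^n$:

$$Z_s=\int_0^1L_n(\theta)^s\,d\theta,\qquad\pi_I=\int_IL_n(\theta)\,d\theta.$$

The next output $y$ multiplies $Z_s$ by $G_{s,P}(y)$, where $P$ is the law of the next input under the density $L_n^s/Z_s$. It multiplies $\pi_I$ by $Q_I(y)$, where $Q_I$ is a mixture of the rows of $W$. If there is common randomness, we condition on it and include its expectation in every sum over $y^n$.

**Lemma 4** (moment bound). *If a code for a DMC achieves $g$, even with an encoder depending on $n$, then for each $\rho\ge0$,*
$$\sum_{y^n}Z_{1/(1+\rho)}^{1+\rho}\le e^{-ng(\rho)+o(n)}.$$

The proof, in Appendix E, uses Arıkan's guessing argument [20]. By induction over channel uses, the same sum is at least $e^{-nE_0(\rho)}$. Hence $g\le E_0$, which completes the proof of Theorem 3.

From now on the channel is the BSC. Define

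$$V_N(\pi_0,\pi_1)=\sum_{j=0}^N\binom Nj\min\{\pi_0p^jq^{N-j},\ \pi_1q^jp^{N-j}\}.$$

**Lemma 5** (loss of a lead). *Suppose two intervals have masses $\pi_0,\pi_1>0$ at $y^n$. For any encoder, the sum of the smaller mass over all continuations of length $N$ is at least $V_N(\pi_0,\pi_1)$. Moreover, for $0<a<1/2$,*

$$V_N(\pi_0,\pi_1)\ge\frac{(p/q)^2}{N+1}\,\pi_0^a\pi_1^{1-a}\exp\Big(-N\mu(a)-\Big|\ln\frac{\pi_0}{\pi_1}-N\mu'(a)\Big|\Big).$$

This is proved in Appendix F.

*Converse of Theorem 1.* Let a progressive code achieve $g$. Since $E(R)\ge F-\bar\rho R$ for all $R>0$, the probability of an error in the first two digits is at most $e^{-nF+o(n)}$. Take the two halves of $[0,1)$, or two of its quarters, and let $\pi_{\max}\ge\pi_{\min}$ be their masses. The estimate lies in at most one of the two intervals, so $\sum_{y^n}\pi_{\min}\le e^{-nF+o(n)}$.

We claim that if $0<a<1/2$ and $\mu(a)\le F$, then

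$$\sum_{y^n}\pi_{\max}^a\pi_{\min}^{1-a}\le e^{-nF+o(n)}.\tag{14}$$

To see this, group the sequences $y^n$ by $N=\lfloor\ln(\pi_{\max}/\pi_{\min})/\mu'(a)\rfloor$. The ratio is at most $(q/p)^n$, so $N=O(n)$. By Lemma 5 and the error bound at time $n+N$, each group contributes at most $O(n)\,e^{N\mu(a)}e^{-(n+N)F+o(n)}$. Summing over $N$ proves (14).

Suppose that $F>\mu(1/3)$, and take three quarters with masses $\pi_1,\pi_2,\pi_3$. Their geometric mean is at most $\pi_{\max}^{1/3}\pi_{\min}^{2/3}$ for the two largest. Applying (14) to the three pairs gives
$$\sum_{y^n}(\pi_1\pi_2\pi_3)^{1/3}\le e^{-nF+o(n)}.$$
However, $\sum_y(Q_1Q_2Q_3)^{1/3}$ is concave in each $Q_j$. Its minimum is thus attained at rows of $W$, and equals $e^{-\mu(1/3)}$. The displayed sum is therefore at least $e^{-n\mu(1/3)}/4$, a contradiction. This recovers Berlekamp's bound in our setting. Hence $F=\mu(a)$ for some $a\in(0,1/3]$.

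It remains to prove (7) when $\alpha>1/2$. Let $\pi_0,\pi_1$ be the masses of the two halves, and put $\kappa=\alpha+\beta$ and $s=\alpha/\kappa$. The numbers $\lambda(1+\rho)/\kappa$ and $(1-\lambda)a/\kappa$ sum to one, and they express $s$ as an average of $1/(1+\rho)$ and $1$. Hölder's inequality gives

$$Z_s^\kappa\le Z_{1/(1+\rho)}^{\lambda(1+\rho)}\,Z_1^{(1-\lambda)a}.$$

We have $Z_1\le2\pi_{\max}$. A second application of Hölder's inequality, with Lemma 4 and (14), yields

$$\sum_{y^n}Z_s^\kappa\pi_{\min}^{1-\alpha}\le2\Big(\sum_{y^n}Z_{1/(1+\rho)}^{1+\rho}\Big)^\lambda\Big(\sum_{y^n}\pi_{\max}^a\pi_{\min}^{1-a}\Big)^{1-\lambda}\le e^{-n[\lambda g(\rho)+(1-\lambda)F]+o(n)}.\tag{15}$$

For a lower bound we must allow the lead to change hands. Fix $\varepsilon>0$ and put
$$\tilde\pi=(\pi_0^{-\varepsilon}+\pi_1^{-\varepsilon})^{-1/\varepsilon}\le\pi_{\min}.$$
The next output multiplies $\tilde\pi$ by $(wQ_0(y)^{-\varepsilon}+(1-w)Q_1(y)^{-\varepsilon})^{-1/\varepsilon}$, where $w\in[0,1]$ depends only on the past. Let $b=\ln(q/p)$. By Hoeffding's lemma and the arithmetic–geometric mean inequality, this factor is at least

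$$e^{-\varepsilon b^2/8}Q_0(y)^wQ_1(y)^{1-w}\ge e^{-\varepsilon b^2/8}W(y|0)^\omega W(y|1)^{1-\omega}$$

for some $\omega\in[0,1]$ that does not depend on $y$. Lemma 3(c) and induction give

$$\sum_{y^n}Z_s^\kappa\tilde\pi^{1-\alpha}\ge c_\varepsilon\,e^{-n[\Gamma(\alpha,\beta)+\varepsilon b^2/8]}$$

with $c_\varepsilon>0$. Compare this with (15), let $n\to\infty$, and then let $\varepsilon\to0$. This proves (7). ∎

*Converse of Theorem 2.* The idea is that a capacity-achieving code builds a lead at a speed of at most $\mu(1/2)$. The noise can then erase that lead in the remaining time.

Let $\Theta_1$ be the first digit. Let $Q_{j,i}$ be the law of $Y_i$ given $Y^{i-1}$ and $\Theta_1=j$. Write $\mathbb E_0$ for expectation given $\Theta_1=0$, and $\bar Q$ for the uniform pmf on $\{0,1\}$.

Fano's inequality gives $I(\Theta;Y^n)\ge nC-o(n)$. Since $H(Y^n|\Theta)=n(\ln2-C)$, we get $H(Y^n)\ge n\ln2-o(n)$. Conditioning on $\Theta_1$ lowers the entropy by at most $\ln2$, so $H(Y^n|\Theta_1=0)\ge n\ln2-o(n)$. Equivalently,
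$$\sum_{i\le n}\mathbb E_0\,\mathrm{KL}(Q_{0,i}\|\bar Q)=o(n).$$
By the Pinsker and Cauchy–Schwarz inequalities, $\sum_{i\le n}\mathbb E_0|Q_{0,i}(1)-1/2|=o(n)$ as well. Since $Q_{1,i}$ is a mixture of rows, convexity gives

$$\mathrm{KL}(Q_{0,i}\|Q_{1,i})\le\max_x\mathrm{KL}(Q_{0,i}\|W(\cdot|x))=\mu(\tfrac12)+\mathrm{KL}(Q_{0,i}\|\bar Q)+\big|Q_{0,i}(1)-\tfrac12\big|\ln\frac qp.$$

Choose $m$ and $N=n-m$ so that $m\mu(1/2)-N\mu'(a^*)=O(1)$. Let $J=\ln(\pi_0/\pi_1)$ at time $m$. The chain rule gives $\mathbb E_0J\le m\mu(1/2)+o(n)$, and the negative part of $J$ has mean at most $\mathbb E_0e^{-J}=1$.

Fix $\varepsilon>0$. By Markov's inequality, the event $J\le m\mu(1/2)+\varepsilon n$ has conditional probability at least some $c>0$ for all large $n$. The function $V_N$ is nondecreasing and homogeneous of degree one. By Lemma 5 and (8), the first digit is therefore wrong with probability at least

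$$\frac c2\,e^{-\varepsilon n}\,V_N\big(1,e^{-m\mu(1/2)}\big)\ge e^{-\varepsilon n-(1-a^*)m\mu(1/2)-N\mu(a^*)-o(n)}=e^{-n(F^*+\varepsilon)-o(n)}.$$

Letting $\varepsilon\to0$ proves the bound on the first digit. Any achieved profile then has plateau at most $F^*$, and it is at most $E_0$ by Lemma 4. Neither step compares different block lengths, so the encoder may depend on $n$. ∎

## IV. Coding Complexity

We count an arithmetic operation, comparison, integer part, exponential or logarithm of real numbers as one step.

A refinement creates at most $\exp(O(h^2\ln h))$ cells. Up to time $n$ we have $h=O((\ln n)^{2/5})$, so this number is $n^{o(1)}$. The total number of cells is therefore $M\le n^{1+o(1)}$.

The pmf in Rule B maximizes a continuous function whose parameters range over a compact set (Appendix B). Restricting its entries to multiples of $1/\ell$ loses only the permitted $o(\ell)$. This search and the split take a number of steps polynomial in $h$ for each inside cell.

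In a contest, $w(c,c')$ is a function of $c$ times a function of $c'$. Each required sum over pairs is thus computed from sums over cells, with a correction for the diagonal. Keeping these sums for each input letter allows either assignment in Appendix B to be found in $O(M)$ steps.

Every slot therefore takes $n^{1+o(1)}$ steps. The total is $n^{2+o(1)}$ steps, with memory for $n^{1+o(1)}$ real numbers.

## V. Conclusion

On the BSC, we found all profiles that one feedback code can achieve without knowing the rate or the block length. Such a code can meet the sphere packing bound from below the critical rate up to capacity. However, achieving capacity lowers the best exponent of the leading bits from Berlekamp's value to $F^*$.

Our characterization covers the convex bounds of Definition 1, and leaves nonconvex exponent curves open. For a general DMC it is complete only for plateaus up to $F_0$. We also do not know whether the same profiles can be achieved with the $O(n\log n)$ complexity of [12].

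## Appendix A: Proofs of Corollaries 1 and 2

*Corollary 1.* Theorem 1 bounds the plateau by $\mu(1/3)$. To attain this value, take $a=1/3$. Choose $\rho_1$ with $E_0(\rho_1/4)\ge\mu(1/3)$, and put
$$g(\rho)=\min\Big\{\frac{E_0(\rho_1)}{2\rho_1}\,\rho,\ \mu(1/3)\Big\}.$$
We need to check (7) only for $\alpha>1/2$, where $\lambda>1/4$.

If $\rho\ge\rho_1$, Lemma 3(b) gives $\Gamma\ge E_0(\rho/4)\ge\mu(1/3)$, which suffices.

If $\rho\le\rho_1$, then $g(\rho)\le E_0(\rho)/2$ by concavity. Lemma 3(a) and the concavity of $\mu$ give
$$\Gamma\ge2(1-\alpha)\mu(1/2)=\tfrac43(1-\lambda)\mu(1/2).$$
Averaging this with (13) gives $\Gamma\ge\lambda E_0(\rho)/2+(1-\lambda)\mu(1/2)$, which implies (7).

Finally, a greatest achievable profile would dominate $g^*$. Its code would achieve capacity, so its plateau would be at most $F^*<\mu(1/3)$, a contradiction. ∎

*Corollary 2.* For fixed $P$, the function $E_0(\cdot,P)$ is analytic, nondecreasing and concave, and it vanishes at zero with slope at most $C$ [19]. So $E_0(\rho)/\rho$ is nonincreasing and at most $C$. If it equaled $C$ at some $\rho>0$, the maximizing $P$ would have $E_0(\rho',P)=\rho'C$ on an interval, and hence for all $\rho'$. Then $E_{\rm sp}$ would be infinite at every rate below $C$. Thus $E_0(\rho)<\rho C$ for all $\rho>0$.

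Although $E_0$ need not be concave everywhere, it is concave near zero. We use the following consequence of Wilkie's theorem [21] and of [22, Chs. 3 and 7]: a function on $(0,1)$ that is first-order definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$ has a monotone derivative on some interval $(0,\delta)$. The function $E_0$ is definable, since it is built from powers, logarithms and a maximum over a simplex. It is also continuous, so it is concave or convex on $[0,\delta]$. In the convex case $E_0(\rho)/\rho$ is both nondecreasing and nonincreasing there, so $E_0$ is linear.

Choose $\rho_1\in(0,\delta)$ with $E_0(\rho_1)\le F_0$. By Theorem 3, the profile $E_0(\min\{\rho,\rho_1\})$ is achievable. Put $R_0=E_0(\rho_1)/\rho_1<C$. For $R\ge R_0$ and $\rho>\rho_1$ we have $E_0(\rho)-\rho R\le0$. The bound (2) therefore equals $E_{\rm sp}(R)$. ∎

## Appendix B: Proof of Lemma 1 (Existence of the Rules)

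In both cases Rule B is immediate for a child with $u=B\ell$, since its left side is then at least $aB\ell\ge F\ell$. We assume $u<B\ell$ when checking that rule.

*(a)* Take $a$ as in Theorem 1, let $P_0$ be concentrated at $0$, and let $B=\max\{F/a,\ln(1/p)\}$. The truncation in (4) then has no effect on holds.

For Rule A, put $\nu(c)=\sum_{c'}[(1-a)w(c,c')+aw(c',c)]$. This is a pmf with entries at most $1-a$. Some set of cells has total mass $\nu_1\in[a,1-a]$. Indeed, if one entry is at least $a$, take that cell. Otherwise add cells until the mass first reaches $a$, when it is below $2a\le1-a$.

Let this set send $1$ and the other cells send $0$. By (3),

$$\sum_c\nu(c)u(c)=\ln\hat Q-\sum_i\ln\big[W(y_i|1)^{\nu_1}W(y_i|0)^{1-\nu_1}\big]\ge\ell\mu(\nu_1)\ge F\ell.$$

For Rule B, let $P$ attain $\Gamma(\alpha,\beta)$, and put $\kappa=\alpha+\beta$ and $s=\alpha/\kappa$. The left side of the rule is

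$$\alpha u+\beta r+(1-\alpha)v=\ln\hat Q-\kappa\ln(e^{-r}L^s)-(1-\alpha)\sum_i\ln W(y_i|0).$$

By (5) and (3), this is at least $\ell\,\Gamma(\alpha,\beta)$. Now apply (7).

*(b)* Let $\rho_0\in(0,1]$ attain $F_0$, let $P_0$ attain $E_0(\rho_0)$, and put $a=\rho_0/(1+\rho_0)$. For a pmf $Q$ on $\mathcal Y$, define
$$\chi(x,Q)=-\ln\sum_yW(y|x)^{1-a}Q(y)^a\in[0,\infty].$$
The inequalities of Jensen and Hölder give

$$\sum_xP_0(x)\chi(x,Q)\ge-\ln\sum_yG_{1-a,P_0}(y)Q(y)^a\ge(1-a)E_0(\rho_0)=F_0\ge F.\tag{16}$$

For Rule A, suppose that $c$ and $c'$ repeat the letters $x$ and $x'$. Then for every output,
$$(1-a)u(c)+au(c')\ge\ell\min\{\chi(x,W(\cdot|x')),\ aB\}.$$
This is clear if either cost equals $B\ell$, and otherwise follows from (3).

Choose $B\ge F/a$ so large that the minimum has mean at least $F$ when $x,x'$ are independent with law $P_0$. This is possible by (16) if all the values of $\chi$ involved are finite. If one is infinite, the mean tends to infinity with $B$. Now assign independent letters with law $P_0$ to the cells. The $w$-average of the minimum has mean at least $F$, so some assignment satisfies Rule A. One can be found by fixing the letters in turn without lowering the conditional mean.

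For Rule B, let $P$ attain $E_0(\rho)$. By (5) and (3),
$$u+\rho r=\ln\hat Q-(1+\rho)\ln\big(e^{-r}L^{1/(1+\rho)}\big)\ge\ell E_0(\rho)\ge\ell g(\rho).$$
If $v=B\ell$, then $au+(1-a)v\ge F\ell$. Otherwise (5) with $s=1$ and (3) give
$$au+(1-a)v\ge\sum_i\chi(z_i,G_{1,P}).$$
Let $\ell_0$ be the reciprocal of the smallest positive entry of $P_0$. Each $x$ occurs in $z^\ell$ at least $(\ell-\ell_0)P_0(x)$ times, so by (16) the sum is at least $(\ell-\ell_0)F$. Combining the two bounds with weights $\lambda$ and $1-\lambda$ gives Rule B. ∎

## Appendix C: Proof of Lemma 2 (One Round)

Scores change by $O(\tau)$ in a round, and $U$ and $D$ never decrease. It is therefore enough to treat large $h$. We write $\gtrsim$ for an inequality that holds up to $o(\tau)$, uniformly as $h\to\infty$. Let $\tau_1$ and $\tau_2$ be the lengths of the two phases.

*Length of a round.* A refinement slot changes the winner's lead by $|\sigma-v|=|F\ell-v|/a\le B\ell/a$. If the lead is lost, then $\tau\ge ah^4/B$. Otherwise one of the phases reaches its time limit, and $\tau\ge h^5$. In either case, a term of order $o(h^4)$ is $o(\tau)$.

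*Exponential weights.* Suppose the indices in a finite set $\mathcal J$ earn gains, and are weighted in proportion to $e^{-\eta\gamma_j}$, where $\gamma_j$ is the total gain of $j$ so far. Suppose that for some $\delta\ge0$ and $b\le1/\eta$, each step is of one of two kinds:

- all gains are nonnegative;
- all gains have absolute value at most $b$, and their weighted mean is at least $-\delta$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, each step multiplies $\sum_je^{-\eta\gamma_j}$ by at most $e^{\eta\delta+\eta^2b^2}$. After $k$ steps, therefore,

$$\gamma_j\ge-k(\delta+\eta b^2)-\eta^{-1}\ln|\mathcal J|\quad\text{for all }j.\tag{17}$$

In a contest beginning at time $t$ there are $M\le2+t\exp(O(h^2\ln h))$ cells, so $\ln M=O(h^{5/2})$. By Rule A, (17) applies with $\delta=0$, $b=Bh$ and $\eta=h^{-5/4}$. The loss is $O(\tau_1h^{-1/4}+h^{15/4})=o(\tau)$.

In a refinement, follow the cells containing one inside point. In a slot with $u=B\ell$, all gains are nonnegative. In any other slot, (4) gives $r\le(B+\ln|\mathcal Y|)\ell$, so the gains are $O(\ell)$. Their weighted mean is at least $-o(\ell)$ by Rule B, because concavity gives $\sum_jw(j)g(\rho_j)\le\lambda g(\rho)$. The loss in (17) is $o(\tau_2)+O(h^{7/2}\ln h)=o(\tau)$. Summing over the refinement, we get

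$$\sum(u-\sigma)\gtrsim0,\qquad\sum(u+\rho r)\gtrsim g(\rho)\tau_2\quad\text{for all }\rho\ge0.\tag{18}$$

To pass from the grid to all $\rho$, round down to a grid point, and use $r\ge0$ and the uniform continuity of $g$.

The first bound in (18) proves (9), since in all other slots $U$ and $S$ change equally.

*Points outside the leading cell.* Let $S$, $S'$ and $S''$ denote the scores at the beginning of the round, the end of the contest, and the end of the round. Put
$$A(\theta)=(1-a)S(\theta)+aS_*,$$
and define $A'$ and $A''$ likewise. For $\theta,\theta'$ in different cells, the contest bound gives

$$(1-a)S'(\theta)+aS'(\theta')\gtrsim(1-a)S(\theta)+aS(\theta')+F\tau_1\ge A(\theta)+F\tau_1.\tag{19}$$

Let $c_1$ be a cell minimizing $S'$, and let $\theta_1\in c_1$. If there is a refinement, the inside score is still the smallest before its last slot. Hence $S''_*\ge S''(\theta_1)-Bh^3/a$. By (6), every $\theta\notin c_1$ satisfies

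$$A''(\theta)\gtrsim(1-a)S''(\theta)+aS''(\theta_1)=(1-a)S'(\theta)+aS'(\theta_1)+F\tau_2.\tag{20}$$

This also holds if there is no refinement, with $\tau_2=0$.

Since $S'(\theta)\ge S'(\theta_1)$ and $a\le1/2$, exchanging the weights $a$ and $1-a$ cannot increase the last expression in (20). Applying (19) in both orders gives

$$A''(\theta)\gtrsim\max\{A(\theta),A(\theta_1)\}+F\tau\qquad(\theta\notin c_1).\tag{21}$$

The bracket in (11) is $\max\{A(\theta),A(\theta')\}$. At least one of the two points is outside $c_1$, so (21) proves (11).

The bracket in (10) is $(U-S)+A+\rho D$. So (21) and (9) also prove (10) for $\theta\notin c_1$.

*Points in the leading cell.* It remains to prove (10) for $\theta_1$. Let $\theta_2$ minimize $S'$ outside $c_1$.

Suppose first that the refinement ends with the lead lost. Then $S''(\theta_1)\ge S''(\theta_2)$, and (21) gives
$$A''(\theta_1)\ge A''(\theta_2)\gtrsim A(\theta_1)+F\tau.$$
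With (9), this proves (10).

Otherwise $\tau\ge h^5$, and $\theta_1$ has the smallest score at the end of both the contest and the round. If $\tau_1>0$, the two smallest scores differed by less than $h^4$ before the last contest slot. Hence $S'(\theta_2)\le S'_*+h^4+Bh$. Since $h^4=o(\tau)$ in this case, (19) gives
$$A'(\theta_1)\gtrsim A(\theta_1)+F\tau_1.$$
This is trivially true if $\tau_1=0$. So the bracket in (10) grows by at least $F\tau_1-o(\tau)$ in the contest.

Over the refinement, $S(\theta_1)-S_*$ is zero at both ends. The bracket therefore grows by $\sum(u+\rho r)\gtrsim g(\rho)\tau_2$, by (18). Adding the two phases proves (10). ∎

## Appendix D: Proof of Lemma 3 (One Channel Use)

Part (a) follows by taking $P$ concentrated at $1$.

For the other parts, put $\Lambda=\frac12\ln(q/p)$. We have $G_{s,P}(0)+G_{s,P}(1)=p^s+q^s$. Write $G_{s,P}(1)/G_{s,P}(0)=e^{2\xi}$. As $P$ varies, $\xi$ ranges over $[-s\Lambda,s\Lambda]$.

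Put $\zeta^*=(1-\alpha)\Lambda$ and $\zeta=(2\omega-1)\zeta^*$. Direct substitution shows that the sum in (c) equals

$$2\sqrt{pq}\,\cosh^\kappa(s\Lambda)\,f(\xi,\zeta),\qquad f(\xi,\zeta)=\frac{\cosh(\kappa\xi-\zeta)}{\cosh^\kappa\xi}.$$

Its minimum over $\xi$ at $\zeta=\zeta^*$ is $e^{-\Gamma(\alpha,\beta)}$. The assumption $\alpha\ge1/2$ means that $\zeta^*\le\kappa s\Lambda$.

For (b), take $\xi=\zeta^*/\kappa$, so that $f(\xi,\zeta^*)\le1$. This gives $\Gamma\ge\mu(1/2)-\kappa\ln\cosh(s\Lambda)$. That is the stated bound, because
$$E_0(\rho)=\mu(1/2)-(1+\rho)\ln\cosh\frac{\Lambda}{1+\rho}.$$

For (c), we move any admissible $(\xi,\zeta)$ to a point with $\zeta=\zeta^*$ without increasing $f$. First replace both coordinates by their absolute values. Next increase both, keeping $\kappa\xi-\zeta$ fixed, until $\zeta=\zeta^*$ or $\xi=s\Lambda$. This only increases the denominator. If $\xi=s\Lambda$ is reached first, increase $\zeta$ to $\zeta^*$. The numerator then decreases, because $\zeta^*\le\kappa s\Lambda$. ∎

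## Appendix E: Proof of Lemma 4 (Moment Bound)

For $\rho=0$ the sum is one, so let $\rho>0$. Let $K'$ be the number of leading digits on which $\Theta$ and $\hat\Theta_n$ agree. For $\varepsilon>0$ and $j_0=\lceil F/(\rho\varepsilon)\rceil$, the bound (2) gives

$$\mathbb E\,2^{-\rho K'}\le\sum_{j=1}^{j_0}e^{-n\rho(j-1)\varepsilon}P_e^{(n)}(j\varepsilon)+e^{-nF}\le e^{-n(g(\rho)-\rho\varepsilon)+o(n)}.$$

Put $k=\lceil nF/(\rho\ln2)\rceil$ and $K=\min\{K',k\}$. Since $\varepsilon$ is arbitrary and $2^{-\rho k}\le e^{-nF}$, we have $\mathbb E\,2^{-\rho K}\le e^{-ng(\rho)+o(n)}$.

For fixed $y^n$, the set of $\theta$ with $K=j$ has length at most $2^{-j}$. Hence $\int2^K\,d\theta\le k+1$. With $s=1/(1+\rho)$, Hölder's inequality gives

$$Z_s^{1+\rho}=\Big(\int(L_n2^{-\rho K})^s(2^K)^{1-s}\,d\theta\Big)^{1+\rho}\le(k+1)^\rho\int L_n2^{-\rho K}\,d\theta.$$

Summing over $y^n$ proves the lemma. ∎

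## Appendix F: Proof of Lemma 5 (Loss of a Lead)

The first assertion is the familiar fact that feedback does not help to distinguish two messages on the BSC. The function $V_N$ is concave and homogeneous of degree one, so

$$V_N(\pi_0,\pi_1)=V_{N-1}(q\pi_0,p\pi_1)+V_{N-1}(p\pi_0,q\pi_1)\le V_{N-1}(\pi_0,\pi_1).$$

The assertion is trivial for $N=0$. By induction, the sum over continuations is at least $\sum_yV_{N-1}(\pi_0Q_0(y),\pi_1Q_1(y))$. This is concave in $(Q_0,Q_1)$, so its minimum occurs when both are rows of $W$. Different rows give $V_N$, and equal rows give $V_{N-1}\ge V_N$.

For the second assertion, put $\psi=p^aq^{1-a}e^{\mu(a)}$, so that $\mu'(a)=(2\psi-1)\ln(q/p)$. Keep only the term $j=\lfloor(N+1)\psi\rfloor$ of $V_N$. This is a mode of the binomial distribution with parameters $N$ and $\psi$. Hence
$$\binom Nj\psi^j(1-\psi)^{N-j}\ge\frac1{N+1},\qquad|j-N\psi|\le1.$$
Let $x_0$ and $x_1$ be the two arguments of the minimum in this term. Then

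$$x_0^ax_1^{1-a}=\pi_0^a\pi_1^{1-a}e^{-N\mu(a)}\psi^j(1-\psi)^{N-j},\qquad\Big|\ln\frac{x_0}{x_1}\Big|\le\Big|\ln\frac{\pi_0}{\pi_1}-N\mu'(a)\Big|+2\ln\frac qp.$$

The bound follows from $\min\{x_0,x_1\}\ge x_0^ax_1^{1-a}e^{-|\ln(x_0/x_1)|}$. ∎
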